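\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\frec}{f^{\mathrm{rec}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A Short Convergence Proof for Two Polyak-Type\\ Step Sizes in Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You and Li proved that mirror descent converges under two Polyak-type step size rules that do not use the optimal value.
We derive both of their theorems, under the same assumptions, from a single telescoping sum, by showing that the step sizes are not summable.
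\end{abstract}

\section{Introduction}

Let $f$ be a proper closed convex function on $\mathbb{R}^d$ and $\X \subseteq \mathbb{R}^d$ a non-empty closed convex set.
This note concerns the problem
\begin{equation}
f^\star = \inf_{x \in \X} f(x) . \tag{P} \label{eq_problem}
\end{equation}
Given a subgradient $g(x_k)$ at the iterate $x_k$, the step size of Polyak \cite{Polyak1969} is $(f(x_k) - f^\star) / \norm{g(x_k)}_2^2$.
When $f^\star$ is unknown, one substitutes a \emph{level} $\hat{f}_k$ computed from the function values seen so far.

You and Li \cite{YouLi2022} carried two rules for choosing the level over to mirror descent, assuming only locally bounded subgradients.
The first rule comes from Nedi\'{c} and Bertsekas \cite{Nedic2001} and reaches a prescribed accuracy; its mirror descent version first appeared in the work of You, Cheng, and Li \cite{You2022}.
The second is Br\"{a}nnlund's rule, analyzed in the Euclidean case by Goffin and Kiwiel \cite{Goffin1999}.
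The main theorem of You and Li says that this rule gives $\inf_k f(x_k) = f^\star$.
We know of no other proof of that theorem.
Other extensions of Br\"{a}nnlund's rule concern variable metrics \cite{Bonettini2014} and inexact projections \cite{Aguiar2020}.
Kunstner et al.\ \cite{Kunstner2026} recently obtained rates for a different Polyak-type mirror step, which uses the optimal value of the problem or of a primal-dual reformulation.

You and Li assume that their conclusions fail and estimate the Bregman divergence between the iterates and a nearly optimal point.
They do so three times, once for the first rule and twice for the second \cite[Section~3.2, Lemmas~4.2 and~4.3]{YouLi2022}.
Each time they choose a comparison point and a starting index, telescope a different inequality, and bound the subgradients by compactness.

We replace the three estimates with one inequality, \eqref{eq_key} below.
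It holds from the first iteration and for every comparison point, and no subgradient norm appears in it.
It has two consequences for the step sizes $\eta_k$.
\begin{enumerate}
\item If $\sum_k \eta_k < \infty$, then the subgradients are bounded. The comparison point here is the \emph{initial iterate}, so it does not matter where the minimizers lie.
\item If $\sum_k \eta_k = \infty$, then $\liminf_k \hat{f}_k \leq f^\star$.
\end{enumerate}
Both rules exclude the first case at once, and it only remains to read off the limit of the levels.
The proof also gives slightly more than the original theorems; see the remarks at the end.

The ingredients are classical.
Deducing convergence from $\sum_k \eta_k = \infty$ is a standard idea for subgradient methods \cite{Polyak1987,Correa1993}, and Euclidean analyses that treat divergent-series and level-based step sizes together were given by Kiwiel \cite{Kiwiel2004} and by d'Antonio and Frangioni \cite{dAntonio2009}.
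Like You and Li, we use the basic inequality of mirror descent, the boundary behavior of Legendre functions \cite{Bauschke1997}, and approximation by interior points.
We prove all three below.
Our contribution is the shorter route from these facts to the two theorems.

\section{Problem Formulation and Useful Facts}

\subsection{Problem Formulation}

Fix a norm $\norm{\cdot}$ with dual norm $\norm{\cdot}_*$, and a proper closed convex function $h$ that is differentiable on $\inte \dom h$.
Put
\[
\Cset \coloneqq \X \cap \inte \dom h , \qquad
D_h(y, x) \coloneqq h(y) - h(x) - \ip{\nabla h(x)}{y - x} .
\]
For $x \in \Cset$ and $\eta > 0$, the mirror descent step $T(x; \eta)$ is a minimizer over $y \in \X$ of
\begin{equation}
\eta \ip{g(x)}{y - x} + D_h(y, x) , \label{eq_md}
\end{equation}
where $g(x) \in \partial f(x)$.
Both algorithms start from some $x_1 \in \Cset$ and iterate
\begin{equation}
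\eta_k = \frac{f(x_k) - \hat{f}_k}{c \norm{g(x_k)}_*^2} , \qquad x_{k+1} = T(x_k; \eta_k) . \label{eq_iteration}
\end{equation}
They differ only in how they obtain $\hat{f}_k$ from the \emph{records} $\frec_k \coloneqq \min_{\kappa \leq k} f(x_\kappa)$.
You and Li take $c > 1/2$; we allow $c \geq 1/2$.

The algorithms stop if $g(x_k) = 0$.
In that case $f(x_k) = f^\star$ and both theorems are trivial, so the proofs consider only runs that never stop.

\subsection{Assumptions}

The following assumptions are those of \cite{YouLi2022} and remain in force throughout.

\begin{assumpt} \label{as_finite}
The infimum in \eqref{eq_problem} is finite.
\end{assumpt}

\begin{assumpt} \label{as_legendre}
The closure of $\dom h$ contains $\X \cap \dom f$, and $h$ is Legendre.
\end{assumpt}

Of the Legendre property we need only \emph{essential smoothness}: $\norm{\nabla h(z_n)}_* \to \infty$ whenever points $z_n \in \inte \dom h$ converge to a boundary point of $\dom h$.

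\begin{assumpt} \label{as_subgradient}
The set $\Cset$ lies in the relative interior of $\dom f$. In particular, $f$ is finite and has subgradients on $\Cset$.
\end{assumpt}

\begin{assumpt} \label{as_strong}
For all $x, y \in \Cset$, we have $D_h(y, x) \geq \frac{1}{2} \norm{y - x}^2$.
\end{assumpt}

\begin{assumpt} \label{as_local}
Every compact subset of $\Cset$ has a bounded image under $g$.
\end{assumpt}

\subsection{Useful Facts}

The only results we quote are three textbook facts \cite[Theorems~6.1, 27.4, and~26.1]{Rockafellar1970}.
\begin{enumerate}
\item[(F1)] If $x$ is in the interior of a convex set and $z$ is in its closure, then $(1 - t) z + t x$ is in the interior for $0 < t \leq 1$.
\item[(F2)] If a proper convex function $\varphi$ attains its minimum over $\X$ at $z$, and $\X$ meets $\inte \dom \varphi$, then some $p \in \partial \varphi(z)$ satisfies $\ip{p}{y - z} \geq 0$ for all $y \in \X$.
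\item[(F3)] A Legendre function has no subgradients outside the interior of its domain.
\end{enumerate}

The first lemma is the usual one-step inequality of mirror descent \cite{Chen1993,Beck2003}.

\begin{lem} \label{lem_step}
For $x \in \Cset$ and $\eta > 0$, the point $x_+ = T(x; \eta)$ exists, lies in $\Cset$, and satisfies
\[
D_h(y, x) - D_h(y, x_+) \geq \eta \left( f(x) - \frac{\eta}{2} \norm{g(x)}_*^2 - f(y) \right) , \quad \forall y \in \Cset .
\]
\end{lem}

\begin{proof}
For $y \in \X \cap \dom h$, convexity, (F1), and Assumption~\ref{as_strong} give $D_h(y, x) \geq 2 D_h(\frac{x + y}{2}, x) \geq \frac{1}{4} \norm{y - x}^2$.
So the closed function \eqref{eq_md} is coercive on $\X$, and $x_+$ exists.
By (F2) and (F3), we have $x_+ \in \Cset$ and $\ip{\eta g(x) + \nabla h(x_+) - \nabla h(x)}{y - x_+} \geq 0$ for all $y \in \Cset$.
Hence
\begin{align*}
D_h(y, x) - D_h(y, x_+)
& = \ip{\nabla h(x_+) - \nabla h(x)}{y - x_+} + D_h(x_+, x) \\
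& \geq \eta \ip{g(x)}{x - y} + \eta \ip{g(x)}{x_+ - x} + \tfrac{1}{2} \norm{x_+ - x}^2 \\
& \geq \eta \left( f(x) - f(y) \right) - \tfrac{1}{2} \eta^2 \norm{g(x)}_*^2 . \qedhere
\end{align*}
\end{proof}

The second lemma rests on an observation of Bauschke and Borwein \cite[Theorem~3.8(i)]{Bauschke1997}, which we prove directly.

\begin{lem} \label{lem_ball}
For $y \in \Cset$ and $R \geq 0$, the mapping $g$ is bounded on the set $K \coloneqq \{ x \in \Cset : D_h(y, x) \leq R \}$.
\end{lem}

\begin{proof}
Choose $r > 0$ such that $h(y + u) \leq h(y) + 1$ whenever $\norm{u} \leq r$.
For such $u$ and $x \in K$,
\[
0 \leq D_h(y + u, x) \leq D_h(y, x) + 1 - \ip{\nabla h(x)}{u} .
\]
Thus $\norm{\nabla h}_* \leq (R + 1) / r$ on $K$.
By essential smoothness and the closedness of $\X$, the closure of $K$ lies in $\Cset$.
It is compact by Assumption~\ref{as_strong}, so Assumption~\ref{as_local} applies.
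\end{proof}

\subsection{Key Lemma}

The next lemma does not depend on the rule that produces the levels.

\begin{lem} \label{lem_key}
Run the iteration \eqref{eq_iteration} with $c \geq 1/2$ and any levels $\hat{f}_k < f(x_k)$ that are bounded from below.
\begin{enumerate}
\item[(i)] If $\sum_k \eta_k < \infty$, then $\sup_k \norm{g(x_k)}_* < \infty$.
\item[(ii)] If $\sum_k \eta_k = \infty$, then $\liminf_k \hat{f}_k \leq f^\star$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $c \geq 1/2$,
\[
f(x_k) - \frac{\eta_k}{2} \norm{g(x_k)}_*^2 \geq f(x_k) - c \eta_k \norm{g(x_k)}_*^2 = \hat{f}_k .
\]
Summing Lemma~\ref{lem_step} over the first $n$ iterations therefore gives
\begin{equation}
D_h(y, x_{n+1}) + \sum_{k=1}^n \eta_k \bigl( \hat{f}_k - f(y) \bigr) \leq D_h(y, x_1) , \quad \forall y \in \Cset . \label{eq_key}
\end{equation}

(i) Taking $y = x_1$ yields $D_h(x_1, x_{n+1}) \leq \bigl( f(x_1) - \inf_k \hat{f}_k \bigr) \sum_{k=1}^\infty \eta_k$ for all $n$.
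Now apply Lemma~\ref{lem_ball}.

(ii) We have $\liminf_k \hat{f}_k \leq f(y)$ for every $y \in \Cset$, since otherwise the sum in \eqref{eq_key} would tend to $+\infty$.
For $z \in \X \cap \dom f$ and $0 < t \leq 1$, Assumption~\ref{as_legendre} and (F1) allow the choice $y = (1 - t) z + t x_1$.
Hence $\liminf_k \hat{f}_k \leq (1 - t) f(z) + t f(x_1)$.
Let $t \to 0$ and take the infimum over $z$.
\end{proof}

The function $h$ plays no further role; the remaining arguments involve only sequences of real numbers.

\section{First Algorithm}

\subsection{Algorithm and Convergence Guarantee}

Algorithm~\ref{alg_first} keeps the level at least a fixed tolerance $\delta$ below the record.

\begin{algorithm}[ht]
\caption{First algorithm of You and Li}
\label{alg_first}
\begin{algorithmic}[1]
\REQUIRE $x_1 \in \Cset$, $c \geq 1/2$, $\delta_1 \geq \delta > 0$, and $\beta < 1 \leq \gamma$.
\FOR{$k = 1, 2, \ldots$}
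\STATE Stop if $g(x_k) = 0$.
\STATE Set $\hat{f}_k \leftarrow \frec_k - \delta_k$ and compute $\eta_k$ and $x_{k+1}$ by \eqref{eq_iteration}.
\STATE Set $\delta_{k+1} \leftarrow \gamma \delta_k$ if $f(x_{k+1}) \leq \hat{f}_k$, and $\delta_{k+1} \leftarrow \max \{ \beta \delta_k, \delta \}$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorem~3.1]{YouLi2022}} for $c > 1/2$] \label{thm_first}
Under Assumptions~\ref{as_finite}--\ref{as_local}, the iterates of Algorithm~\ref{alg_first} obey $\inf_k f(x_k) \leq f^\star + \delta$.
\end{thm}

\subsection{Proof of Theorem \ref{thm_first}}

We always have $\delta_k \geq \delta$, so each iteration with $f(x_{k+1}) \leq \hat{f}_k$ lowers the record by at least $\delta$.
As $f^\star$ is finite, there are finitely many such iterations.
Hence $\delta_k \to \delta$, and the levels converge to the finite limit $\inf_k f(x_k) - \delta$.

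Since $c \eta_k \norm{g(x_k)}_*^2 = f(x_k) - \hat{f}_k \geq \delta$, Lemma~\ref{lem_key}(i) rules out $\sum_k \eta_k < \infty$.
Lemma~\ref{lem_key}(ii) then gives $\inf_k f(x_k) - \delta \leq f^\star$. \qed

\section{Second Algorithm}

\subsection{Algorithm and Convergence Guarantee}

Algorithm~\ref{alg_second} works in phases, during each of which the level is constant.
\emph{Phase $l$} consists of the iterations $k(l) \leq k < k(l+1)$, or of all $k \geq k(l)$ if $k(l+1)$ is never assigned.
The variable $\sigma$ adds up the quantities
\[
s_k \coloneqq c \eta_k \norm{g(x_k)}_*
\]
over the current phase.

\begin{algorithm}[ht]
\caption{Second algorithm of You and Li}
\label{alg_second}
\begin{algorithmic}[1]
\REQUIRE $x_1 \in \Cset$, $c \geq 1/2$, $\delta_1 > 0$, and $B > 0$; initially $l = k(1) = 1$ and $\sigma_1 = 0$.
\FOR{$k = 1, 2, \ldots$}
\STATE Stop if $g(x_k) = 0$.
\IF{$f(x_k) \leq \frec_{k(l)} - \delta_l / 2$ (\emph{descent test})}
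\STATE $k(l+1) \leftarrow k$, \ $\sigma_k \leftarrow 0$, \ $\delta_{l+1} \leftarrow \delta_l$, \ $l \leftarrow l + 1$.
\ELSIF{$\sigma_k > B$ (\emph{path test})}
\STATE $k(l+1) \leftarrow k$, \ $\sigma_k \leftarrow 0$, \ $\delta_{l+1} \leftarrow \delta_l / 2$, \ $l \leftarrow l + 1$.
\ENDIF
\STATE Set $\hat{f}_k \leftarrow \frec_{k(l)} - \delta_l$ and compute $\eta_k$ and $x_{k+1}$ by \eqref{eq_iteration}.
\STATE $\sigma_{k+1} \leftarrow \sigma_k + s_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorem~4.1]{YouLi2022}} for $c > 1/2$] \label{thm_second}
Under Assumptions~\ref{as_finite}--\ref{as_local}, the iterates of Algorithm~\ref{alg_second} obey $\inf_k f(x_k) = f^\star$.
\end{thm}

\subsection{Proof of Theorem \ref{thm_second}}

At each iteration $k$ of phase $l$, either $k = k(l)$ or the descent test has failed.
In both cases,
\begin{equation}
c \eta_k \norm{g(x_k)}_*^2 = f(x_k) - \hat{f}_k \geq \delta_l / 2 > 0 . \label{eq_gap}
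\end{equation}
Also $\hat{f}_k \geq f^\star - \delta_1$, so Lemma~\ref{lem_key} applies.

\emph{The step sizes are not summable.}
Suppose that they are.
Lemma~\ref{lem_key}(i) then shows that $\sum_k s_k < \infty$ and that the left-hand side of \eqref{eq_gap} tends to zero.
But $\delta_l$ is halved only after a phase whose $s_k$ sum to more than $B$.
So it is halved finitely often, which contradicts \eqref{eq_gap}.

\emph{Every phase ends.}
Multiplying \eqref{eq_gap} by $c \eta_k$ gives $s_k^2 \geq c \eta_k \delta_l / 2$.
If phase $l$ never ended, the path test would keep failing, so $\sum_{k \geq k(l)} s_k \leq B$.
Then $\sum_{k \geq k(l)} \eta_k \leq 2 B^2 / (c \delta_l)$, which we have just excluded.

\emph{The levels converge to $\inf_k f(x_k)$.}
Whichever test ends phase $l$, the quantity $\frec_{k(l)} + \delta_l$ drops by at least $\delta_l / 2$.
This quantity stays above $f^\star$, so $\delta_l \to 0$.
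Hence $\hat{f}_k = \frec_{k(l)} - \delta_l \to \inf_k f(x_k)$.

Lemma~\ref{lem_key}(ii) now gives $\inf_k f(x_k) \leq f^\star$.
The reverse inequality holds because the iterates lie in $\X$. \qed

\begin{rem}
The proof shows that $l \to \infty$, $\delta_l \to 0$, and $\hat{f}_k \to f^\star$ on every run that does not stop.
You and Li obtain the first two limits only under the hypothesis $\inf_k f(x_k) > f^\star$, which they go on to refute.
They impose it because the minimizer may lie on the boundary of $\dom h$ \cite[Lemma~4.2 and the remark after it]{YouLi2022}.
Comparing with $x_1$ avoids that difficulty.
\end{rem}

\begin{rem}
The range $c \geq 1/2$ cannot be enlarged.
Let $0 < c < 1/2$, $\X = \mathbb{R}$, $f(x) = |x|$, $h(x) = x^2 / 2$, and $x_1 = 1$.
In either algorithm $\hat{f}_k \leq 1$, so
\[
|x_{k+1}| \geq \frac{|x_k| - 1}{c} - |x_k| \geq |x_k| \quad \text{whenever} \quad |x_k| \geq \frac{1}{1 - 2c} .
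\]
The point $x_2 = 1 - \delta_1 / c$ meets the last condition when $\delta_1$ is large.
Then $\inf_k f(x_k) = 1$ while $f^\star = 0$, so the conclusion of Theorem~\ref{thm_second} fails, as does that of Theorem~\ref{thm_first} for $\delta < 1$.
\end{rem}

\end{document}
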